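\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nuc}{\mathrm{nuc}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{id}

\title{Gaussian Conditioning in Banach Spaces:\\ A Short Proof Based on Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Steinwart describes the conditional distribution of a Banach space valued Gaussian random variable given a second, jointly Gaussian one. This distribution is Gaussian, and it is the limit of the conditional distributions given finitely many linear observations: the means converge in norm, the covariances in nuclear norm, and the measures weakly. We give a short proof of all assertions of this theorem under its original assumptions. The error made in approximating the conditional mean is symmetric and independent of the observations used so far. This yields one elementary inequality, which reduces every convergence statement to L\'evy's upward theorem for real random variables. We need no convergence theorem for vector valued martingales or series, no tightness argument, and no $w^*$-topology. Error bounds in the nuclear norm and in the Wasserstein distance come with the proof.
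\end{abstract}

\noindent\textbf{Mathematical Subject Classification (2020).} Primary 60G15; Secondary 60B10, 60B11, 28C20.

\noindent\textbf{Key Words.} Gaussian measures on Banach spaces, regular conditional probabilities, Gaussian process regression

\section{Introduction}\label{sec:intro}

In Gaussian process regression, see e.g.~\cite{RaWi06}, an unknown function is modelled by a Gaussian random variable $X$ with values in a Banach space $E$. After a jointly Gaussian vector $Y_n$ has been observed to take the value $v\in\R^n$, the prior is replaced by the Gaussian measure with mean and covariance
\begin{align}
\mu_{X|Y_n}(v) &:= \E X + \cov(X,Y_n)(\cov Y_n)^\dagger (v-\E Y_n)\,, \label{eq:mean}\\
C_{X|Y_n} &:= \cov(X) - \cov(X,Y_n)(\cov Y_n)^\dagger \cov(Y_n,X)\,, \label{eq:cov}
\end{align}
where $\dagger$ stands for the Moore--Penrose inverse. Some observations, such as the values of a function along a boundary, are instead random variables $Y$ in an infinite dimensional Banach space $F$. The formulas then break down, because the compact operator $\cov(Y)$ usually has no bounded pseudo-inverse. One therefore applies them to finitely many linear measurements $Y_n=A_n\circ Y$, and one needs to know that the result approaches the true posterior.

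Steinwart \cite[Theorem 3.3]{Steinwart24} proved this for all separable $E$ and $F$ and for every sequence of measurements whose $\sigma$-algebras increase to the Borel $\sigma$-algebra of $F$. His proof occupies Sections 6.1 and 6.2 of that paper and draws on four supplements. It tests Gaussianity on a countable $w^*$-dense set of functionals, transports regular conditional probabilities along measurable maps, and disintegrates Bochner integrals. It then applies the vector valued martingale convergence theorem, both in $E$ and in a space of nuclear operators. Weak convergence is finally deduced from uniform tightness and an infinite dimensional continuity theorem for characteristic functions.

We know of no other proof of the whole theorem, but several of its parts can be reached in other ways. The Gaussianity of conditional expectations and conditional measures is treated in \cite[Section 3.10]{Bogachev98}. When $Y$ is a linear image of $X$, the papers \cite{TaVa07,TrGi24} represent the conditional mean by a Gaussian series. The classical tool for the norm convergence of such series is the It\^o--Nisio theorem \cite{ItNi68}. For Hilbert spaces, \cite{OwSc15} identifies the conditional covariance as a shorted operator and approximates it. Also for Hilbert spaces, \cite[Appendix H.4]{GePa26} obtains an independent Gaussian residual as an $L_2$-limit of finite rank regressions, by approximating $X$ with step functions and applying scalar martingale convergence to their coefficients. Series expansions and convergence rates in Banach spaces are developed in \cite{WiStHa25a,WiStHa25b}. The first of these papers builds on Steinwart's theorem, and the second again invokes vector valued martingale convergence.

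The proof given here needs neither a convergence theorem in $E$ nor an approximation argument in its place. Let $Z_n:=\mu_{X|Y_n}(Y_n)$ and $Z_\infty:=\E(X|Y)$. Orthogonal projections show directly that $X-Z_n$ and $Z_\infty-Z_n$ are centered, Gaussian, and independent of $Y_n$. In particular, $Z_\infty-Z_n$ is symmetric, and the triangle inequality gives
\begin{align}\label{eq:key}
\max\bigl\{\|Z_n-x\|^2,\ \E\|Z_\infty-Z_n\|^2\bigr\} \leq \E\bigl(\|Z_\infty-x\|^2 \bigm| Y_n\bigr)\,, \qquad x\in E.
\end{align}
The right-hand side is real valued and tends to $\|Z_\infty-x\|^2$ by L\'evy's upward theorem. Choosing $x$ close to $Z_\infty(\omega)$ yields almost sure and mean square convergence at once. The former gives the convergence of the posterior means and measures, and the latter gives that of the covariances.

The ingredients of this argument are classical. Conditioning as a projection in a Gaussian Hilbert space is explained in \cite[Chapter 9]{Janson97}. Writing the posterior as a shifted independent residual is known as Matheron's rule, see \cite{WiBoTeMoDe21} and compare \cite[Section 3.10]{Bogachev98}. The convexity estimate behind \eqref{eq:key} is standard for symmetric random vectors, see \cite[Chapter 2]{LeTa91}. Testing against a countable dense set is an old device for vector valued martingales and for differentiating Bochner integrals, see \cite[Section V-2]{Neveu75} and \cite[Chapter II.2]{DiUh77}. Our contribution is their combination in \eqref{eq:key} and the resulting derivation of the entire theorem.

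Section \ref{sec:prelims} fixes the notation and states the textbook facts we use. Section \ref{sec:results} contains the theorem and the error bounds, and Section \ref{sec:proofs} contains the proofs. No result of \cite{Steinwart24} enters them.

\section{Preliminaries}\label{sec:prelims}

All random variables are defined on a probability space $(\Omega,\mathcal A,\P)$. The letters $E$ and $F$ denote real separable Banach spaces with their Borel $\sigma$-algebras, which by separability are generated by the duals $E'$ and $F'$. We write $\langle x',x\rangle:=x'(x)$ and identify $\R^n$ with its dual.

Let $\mathcal L_2(\P,E)$ be the space of measurable $U:\Omega\to E$ with $\E\|U\|^2<\infty$. To such a $U$ we attach the operator
\[
\widehat U:E'\to L_2(\P)\,, \qquad \widehat Ux':=\langle x',U-\E U\rangle\,,
\]
and we denote the closure of its range by $\G(U)$. For $V\in\mathcal L_2(\P,F)$, the cross covariance $\cov(U,V):F'\to E$ maps $y'$ to $\E\bigl((\widehat Vy')(U-\E U)\bigr)$. Thus
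\begin{align}\label{eq:weak-cov}
\langle x',\cov(U,V)y'\rangle = \langle \widehat Ux',\widehat Vy'\rangle_{L_2(\P)}\,.
\end{align}
We abbreviate $\cov(U):=\cov(U,U)$. If $E=F$ and $\G(U)\perp\G(V)$, then \eqref{eq:weak-cov} gives
\begin{align}\label{eq:pyth}
\cov(U+V)=\cov(U)+\cov(V)\,.
\end{align}

The nuclear norm $\|T\|_\nuc$ of an operator $T:E'\to E$ is the infimum of $\sum_k\|x_k''\|\|x_k\|$ over all representations $T=\sum_k x_k''(\cdot)\,x_k$ with $x_k''\in E''$ and $x_k\in E$. It dominates the operator norm, and the operators for which it is finite form a Banach space $\mathfrak N$, see \cite[Chapter 5]{DiJaTo95}.

A random variable $U:\Omega\to E$ is Gaussian if every $\langle x',U\rangle$ has a possibly degenerate normal distribution. Its law is then called a Gaussian measure and is denoted by $\mathcal N(\E U,\cov U)$. This notation is justified by (F1) and (F2) below. We call $X$ and $Y$ jointly Gaussian if the pair $(X,Y)$ is Gaussian, and we write $\G(X,Y)$ for the space attached to this pair.

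A regular conditional probability of $X:\Omega\to E$ given $Y:\Omega\to F$ is a Markov kernel $\P_{X|Y}$ from $F$ to $E$ such that
\[
\P(X\in B,\,Y\in A)=\int_A \P_{X|Y}(B|y)\,\mathrm d\P_Y(y)
\]
for all Borel sets $A\subset F$ and $B\subset E$. Here $\P_Y$ is the law of $Y$.

Apart from basic measure theory and linear algebra, we use the following facts.
\begin{itemize}
\item[(F1)] Gaussian random variables belong to $\mathcal L_2(\P,E)$. This follows from Fernique's theorem, see \cite[Corollary 3.2]{LeTa91}.

\item[(F2)] The law of $U:\Omega\to E$ is determined by the function $x'\mapsto\E\, \mathrm e^{\mathrm i\langle x',U\rangle}$ on $E'$, see \cite[Chapter IV.2]{VaTaCh87}.

\item[(F3)] For $U\in\mathcal L_2(\P,E)$, the conditional expectation $\E(U|Y)$ exists in $\mathcal L_2(\P,E)$ and has mean $\E U$. For each $x'\in E'$ we have $\langle x',\E(U|Y)\rangle=\E(\langle x',U\rangle|Y)$ almost surely, see \cite[Section 2.6]{HyNeVeWe16}.

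\item[(F4)] If $U$ and $V$ are independent and $g\geq 0$ is measurable, then $h(v):=\E\, g(v,U)$ is measurable and $\E(g(V,U)|V)=h(V)$ almost surely. This is Fubini's theorem.

\item[(F5)] If $\xi$ is a \emph{real} integrable random variable that is measurable with respect to the $\sigma$-algebra generated by an increasing sequence $(\mathcal F_n)$ of sub-$\sigma$-algebras, then $\E(\xi|\mathcal F_n)\to\xi$ almost surely. This is L\'evy's upward theorem, see \cite[Theorem 14.2]{Williams91}.
\end{itemize}
The first three facts are already needed to define the objects in the theorem.

\section{Main Results}\label{sec:results}

The admissible measurements are those of \cite[Definition 3.2]{Steinwart24}.

\begin{definition}
Bounded linear operators $A_n:F\to\R^n$, $n\geq1$, form a filtering sequence for $F$ if the $\sigma$-algebras $\sigma(A_n)$ increase with $n$ and together generate the Borel $\sigma$-algebra of $F$.
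\end{definition}

We can now state \cite[Theorem 3.3]{Steinwart24}. Its parts are numbered as in the original.

\begin{theorem}[Steinwart]\label{thm:main}
Suppose that $X:\Omega\to E$ and $Y:\Omega\to F$ are jointly Gaussian and that $(A_n)$ is a filtering sequence for $F$. Put $Y_n:=A_n\circ Y$, define $\mu_{X|Y_n}$ and $C_{X|Y_n}$ by \eqref{eq:mean} and \eqref{eq:cov}, and fix arbitrary regular conditional probabilities $\P_{X|Y_n}$ and $\P_{X|Y}$. Then there is a Borel set $N\subset F$ with $\P_Y(N)=0$ such that, for every $y\in F\setminus N$:
\begin{enumerate}
\item $\P_{X|Y_n}(\,\cdot\,|A_ny)=\mathcal N\bigl(\mu_{X|Y_n}(A_ny),C_{X|Y_n}\bigr)$ for all $n\geq1$.

\item $\P_{X|Y}(\,\cdot\,|y)$ is Gaussian.

\item Its mean $\mu_{X|Y}(y)$ is the limit of $\mu_{X|Y_n}(A_ny)$ in the norm of $E$.

\item Its covariance $C_{X|Y}$ does not depend on $y$ and is the limit of $C_{X|Y_n}$ in the nuclear norm, hence also in the operator norm.

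\item $\P_{X|Y_n}(\,\cdot\,|A_ny)$ converges weakly to $\P_{X|Y}(\,\cdot\,|y)$.

\item Let $Z:=\lim_{n}\mu_{X|Y_n}(Y_n)$ outside $Y^{-1}(N)$ and $Z:=0$ on $Y^{-1}(N)$. Then $Z$ is a Gaussian version of $\E(X|Y)$ with $\E Z=\E X$ and $\cov(Z)=\cov(X)-C_{X|Y}$. Moreover, $\mu_{X|Y_n}(Y_n)\to Z$ in $\mathcal L_2(\P,E)$.

\item $\G(Z)\subset\G(Y)$, and $f\mapsto\E(f|Y)$ is the orthogonal projection of $\G(X,Y)$ onto $\G(Y)$.

\item Whenever $x'\in E'$ is such that $\langle x',X\rangle$ is $\sigma(Y)$-measurable, we have $C_{X|Y}x'=0$ and
\[
\langle x',\mu_{X|Y}(Y(\omega))\rangle=\langle x',X(\omega)\rangle\,, \qquad \omega\notin Y^{-1}(N).
\]
\end{enumerate}
\end{theorem}

Note that in \emph{viii)} a single set $N$ serves a possibly uncountable family of functionals. Note also that some scalar result on almost sure convergence, such as (F5), is to be expected in any proof. Indeed, take independent standard normal $\xi_i$, a sequence $(a_i)\in\ell_2$, the $L_2$-sum $X:=\sum_i a_i\xi_i$, and $Y:=(2^{-i}\xi_i)_i\in\ell_2$. If $A_n$ selects the first $n$ coordinates, then \emph{iii)} says that $\sum_i a_i\xi_i$ converges almost surely.

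Our proof also bounds the errors in \emph{iv)} and \emph{v)} by the error of the means. For two laws on $E$, let $W_2$ denote their Wasserstein distance, that is, the infimum of $(\E\|U-V\|^2)^{1/2}$ over all couplings $(U,V)$.

\begin{corollary}\label{cor:bounds}
In Theorem \ref{thm:main}, put $\delta_n:=(\E\|Z-\mu_{X|Y_n}(Y_n)\|^2)^{1/2}$. Then, for all $n\geq1$ and $y\in F\setminus N$,
\begin{align*}
\|C_{X|Y_n}-C_{X|Y}\|_\nuc &\leq \delta_n^2\,,\\
W_2\bigl(\P_{X|Y_n}(\,\cdot\,|A_ny),\P_{X|Y}(\,\cdot\,|y)\bigr) &\leq \|\mu_{X|Y_n}(A_ny)-\mu_{X|Y}(y)\|+\delta_n\,,
\end{align*}
and both right-hand sides tend to zero.
\end{corollary}

\section{Proofs of the Results of Section \ref{sec:results}}\label{sec:proofs}

We work under the assumptions of Theorem \ref{thm:main} and treat the full observation as the case $n=\infty$, by setting $A_\infty:=\id_F$ and $Y_\infty:=Y$. Since $A_n$ is bounded and linear, we have
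\[
\G(Y_n)\subset\G(Y)\subset H:=\G(X,Y)\,.
\]
For $n\leq\infty$, let $\Pi_n$ be the orthogonal projection of $H$ onto $\G(Y_n)$.

\subsection{Auxiliary Results}

We begin with the familiar link between orthogonality and independence.

\begin{lemma}\label{lem:indep}
Let $U$ and $V$ be square integrable random variables in separable Banach spaces with $\G(U),\G(V)\subset H$. Then $U$ and $V$ are Gaussian, and they are independent if $\G(U)\perp\G(V)$. Moreover, $\E(f|Y)=\Pi_\infty f$ for all $f\in H$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
The identity $\E\,\mathrm e^{\mathrm if}=\exp(-\|f\|_{L_2(\P)}^2/2)$ holds on a dense subspace of $H$ because $(X,Y)$ is Gaussian. By continuity it holds on all of $H$. Hence every $f\in H$ is centered and Gaussian, and so $U$ and $V$ are Gaussian. For orthogonal $f,g\in H$ the identity gives $\E\,\mathrm e^{\mathrm i(f+g)}=\E\,\mathrm e^{\mathrm if}\,\E\,\mathrm e^{\mathrm ig}$. If $\G(U)\perp\G(V)$, the law of $(U,V)$ is therefore $\P_U\otimes\P_V$ by (F2).

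In particular, for $f\in H$ the centered variable $f-\Pi_\infty f$ is independent of $Y$. On the other hand, $\Pi_\infty f$ is an $L_2$-limit of $\sigma(Y)$-measurable functions. This shows $\E(f|Y)=\Pi_\infty f$.
\end{proof}

Next, let $Z_n:=\mu_{X|Y_n}(Y_n)$ for $n<\infty$, and let $Z_\infty$ be a version of $\E(X|Y)$. For $n\leq\infty$ we define the residual and the approximation error by
\[
R_n:=X-Z_n \qquad\text{and}\qquad D_n:=Z_\infty-Z_n=R_n-R_\infty\,.
\]

\begin{lemma}\label{lem:regr}
For all $n\leq\infty$ we have $\E Z_n=\E X$ and $\widehat Z_n=\Pi_n\widehat X$. The variables $Z_n$, $R_n$, and $D_n$ are Gaussian, each of $R_n$ and $D_n$ is centered and independent of $Y_n$, and
\begin{align}\label{eq:cov-split}
\cov(X)=\cov(Z_n)+\cov(R_n)\,, \qquad \cov(R_n)=\cov(D_n)+\cov(R_\infty)\,.
\end{align}
For $n<\infty$ we further have $\cov(R_n)=C_{X|Y_n}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:regr}]
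For $n=\infty$, the first two identities follow from (F3) and Lemma \ref{lem:indep}. Let $n<\infty$. Then $\E Z_n=\E X$ is clear from \eqref{eq:mean}. Write $J:=\widehat Y_n:\R^n\to H$ and $K:=\cov(Y_n)$. By \eqref{eq:weak-cov} we have $K=J^*J$ and $\langle x',\cov(X,Y_n)v\rangle=\langle J^*\widehat Xx',v\rangle$. Since $K^\dagger$ is symmetric, this gives
\[
\widehat Z_nx'=\bigl\langle J^*\widehat Xx',\,K^\dagger(Y_n-\E Y_n)\bigr\rangle=JK^\dagger J^*\widehat Xx'\,.
\]
Now $JK^\dagger J^*=\Pi_n$ is the least squares formula. Indeed, $\ran J^*=\ran K$ implies $J^*(f-JK^\dagger J^*f)=0$ for all $f\in H$, so $f-JK^\dagger J^*f$ is orthogonal to $\ran J=\G(Y_n)$.

For all $n\leq\infty$ we thus have
\[
\widehat R_n=(\id_H-\Pi_n)\widehat X \qquad\text{and}\qquad \widehat D_n=(\Pi_\infty-\Pi_n)\widehat X\,.
\]
Both ranges lie in $H$ and are orthogonal to $\G(Y_n)$, so Lemma \ref{lem:indep} yields the Gaussianity and the independence. Moreover, $\G(Z_n)\subset\G(Y_n)\perp\G(R_n)$ and $\G(D_n)\subset\G(Y)\perp\G(R_\infty)$, so \eqref{eq:cov-split} follows from \eqref{eq:pyth}. Finally, for $n<\infty$, the relation $\G(Z_n)\perp\G(R_n)$ and the definition of $Z_n$ give
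\[
\cov(Z_n)=\cov(Z_n,X)=\cov(X,Y_n)K^\dagger\cov(Y_n,X)\,,
\]
and hence $\cov(R_n)=C_{X|Y_n}$ by \eqref{eq:cov-split}.
\end{proof}

The following lemma is the heart of the proof. It is the only place where the filtering property is used.

\begin{lemma}\label{lem:conv}
We have $Z_n\to Z_\infty$ almost surely and $\delta_n^2:=\E\|D_n\|^2\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
For $v,d\in E$, the vectors $2v$ and $2d$ are the sum and the difference of $v+d$ and $v-d$. By convexity, both $\|v\|^2$ and $\|d\|^2$ are therefore at most $\frac12\|v+d\|^2+\frac12\|v-d\|^2$. Since $D_n$ is centered and Gaussian, it has the same law as $-D_n$ by (F2). Taking $d=D_n$ and integrating, we obtain
\[
\max\{\|v\|^2,\delta_n^2\}\leq\E\|v+D_n\|^2\,, \qquad v\in E.
\]
Fix $x\in E$. In the sum $Z_\infty-x=(Z_n-x)+D_n$, the first term is a function of $Y_n$ and the second is independent of $Y_n$. Furthermore, the $\sigma$-algebras $\sigma(Y_n)=Y^{-1}(\sigma(A_n))$ increase and generate $\sigma(Y)$. Hence (F4) and (F5) show that, almost surely,
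\[
\max\{\|Z_n-x\|^2,\delta_n^2\}\leq\E\bigl(\|Z_\infty-x\|^2\bigm|Y_n\bigr)\longrightarrow\|Z_\infty-x\|^2\,.
\]
For almost every $\omega$ this holds simultaneously for all $x$ in a countable dense set $S\subset E$. For such $\omega$ and all $x\in S$ we find
\begin{align*}
\limsup_{n\to\infty}\|Z_n(\omega)-Z_\infty(\omega)\| &\leq 2\|Z_\infty(\omega)-x\|\,,\\
\limsup_{n\to\infty}\delta_n &\leq \|Z_\infty(\omega)-x\|\,.
\end{align*}
The infimum of the right-hand sides over $x\in S$ is zero.
\end{proof}

Our last lemma is a standard estimate, compare \cite[Chapter III.2]{VaTaCh87}. The integral representation in its proof also appears in \cite[Lemma B.7]{Steinwart24}.

\begin{lemma}\label{lem:nuc}
Every centered $U\in\mathcal L_2(\P,E)$ satisfies $\|\cov(U)\|_\nuc\leq\E\|U\|^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:nuc}]
For $u,v\in E$, let $u\otimes v$ be the operator $x'\mapsto\langle x',u\rangle v$. Since $\|u\otimes v\|_\nuc\leq\|u\|\|v\|$, the bilinear map $\otimes:E\times E\to\mathfrak N$ is continuous. Thus $U\otimes U$ is Bochner integrable in $\mathfrak N$, and $\|\E(U\otimes U)\|_\nuc\leq\E\|U\|^2$. Evaluation at $x'\in E'$ is a bounded linear map on $\mathfrak N$ and commutes with the integral, so $\E(U\otimes U)=\cov(U)$.
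\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:bounds}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We construct $N$ from three kinds of null sets and then read off the assertions.

First, write $\mu_n:=\mu_{X|Y_n}$ for $n<\infty$, and let $N_0$ be the set of all $y\in F$ for which $\mu_n(A_ny)$ does not converge. This set is Borel by the Cauchy criterion, and $\P_Y(N_0)=0$ by Lemma \ref{lem:conv}. Let $\mu_\infty(y)$ be the limit for $y\notin N_0$ and zero otherwise. Then $\mu_\infty$ is measurable, and $\mu_\infty(Y)=Z_\infty$ almost surely by the same lemma. From now on we use the version $Z_\infty=\mu_\infty(Y)$.

Second, for $1\leq n\leq\infty$ we have $X=\mu_n(Y_n)+R_n$, where $R_n$ is independent of $Y_n$. For each Borel set $B\subset E$, (F4) thus gives $\P_{X|Y_n}(B|v)=\P(\mu_n(v)+R_n\in B)$ for $\P_{Y_n}$-almost all $v$. Let $B$ run through a countable generator of the Borel $\sigma$-algebra that is closed under finite intersections. We obtain a Borel set $N_n$ with $\P_{Y_n}(N_n)=0$ such that
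\begin{align}\label{eq:shift}
\P_{X|Y_n}(\,\cdot\,|v)\ \text{ is the law of }\ \mu_n(v)+R_n\,, \qquad v\notin N_n.
\end{align}

Third, let $M$ be the set of all $x'\in E'$ for which $\langle x',X\rangle$ is $\sigma(Y)$-measurable. For $x'\in M$, the variable $\langle x',R_\infty\rangle$ is $\sigma(Y)$-measurable and vanishes almost surely by (F3). Since $E$ has a countable base, the union
\[
O:=\bigcup_{x'\in M}\{x\in E:\langle x',x\rangle\neq0\}
\]
of open sets equals the union of countably many of them. Hence $\{R_\infty\in O\}$ is a null set in $\sigma(Y)$, that is, it equals $Y^{-1}(N')$ for a Borel set $N'$ with $\P_Y(N')=0$.

We now define the $\P_Y$-null set
\[
N:=N_0\cup N'\cup\bigcup_{1\leq n\leq\infty}A_n^{-1}(N_n)
\]
and fix $y\in F\setminus N$.

\emph{i) to iii).} By \eqref{eq:shift} and Lemma \ref{lem:regr}, we have
\[
\P_{X|Y_n}(\,\cdot\,|A_ny)=\mathcal N\bigl(\mu_n(A_ny),\cov(R_n)\bigr)\,, \qquad n\leq\infty.
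\]
For $n<\infty$ this is \emph{i)}. For $n=\infty$ it gives \emph{ii)}, as well as $\mu_{X|Y}(y)=\mu_\infty(y)$ and $C_{X|Y}=\cov(R_\infty)$. Since $y\notin N_0$, we also obtain \emph{iii)}.

\emph{iv).} By \eqref{eq:cov-split} and Lemmas \ref{lem:nuc} and \ref{lem:conv},
\begin{align}\label{eq:nuc-bound}
\|C_{X|Y_n}-C_{X|Y}\|_\nuc=\|\cov(D_n)\|_\nuc\leq\delta_n^2\to0\,.
\end{align}

\emph{v).} By \emph{iii)} and Lemma \ref{lem:conv}, we have $\mu_n(A_ny)+R_n\to\mu_\infty(y)+R_\infty$ almost surely. The laws of these variables thus converge weakly, and by \eqref{eq:shift} they are the measures in question.

\emph{vi).} The variable $Z$ is $\sigma(Y)$-measurable and equals $Z_\infty$ outside the null set $Y^{-1}(N)$. It is therefore a version of $\E(X|Y)$, and the remaining claims are contained in Lemmas \ref{lem:regr} and \ref{lem:conv}.

\emph{vii).} The inclusion follows from $\widehat Z=\Pi_\infty\widehat X$, and the projection formula is part of Lemma \ref{lem:indep}.

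\emph{viii).} Let $x'\in M$. For $\omega\notin Y^{-1}(N)$ we have $R_\infty(\omega)\notin O$, and hence
\[
\langle x',X(\omega)-\mu_{X|Y}(Y(\omega))\rangle=\langle x',R_\infty(\omega)\rangle=0\,.
\]
This also gives $C_{X|Y}x'=\E(\langle x',R_\infty\rangle R_\infty)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounds}]
The first bound is \eqref{eq:nuc-bound}. The variables used in the proof of \emph{v)} couple the two conditional distributions, and their difference is $\mu_n(A_ny)-\mu_\infty(y)+D_n$. Minkowski's inequality thus gives the second bound. Both bounds tend to zero by \emph{iii)} and Lemma \ref{lem:conv}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bogachev98}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, Providence, 1998.

\bibitem{DiJaTo95}
J.~Diestel, H.~Jarchow, and A.~Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

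\bibitem{DiUh77}
J.~Diestel and J.~J. Uhl. \emph{Vector Measures}. American Mathematical Society, Providence, 1977.

\bibitem{GePa26}
N.~Georgakis and V.~M. Panaretos. Gaussian entropic transport and trajectory reconstruction in Hilbert space. arXiv:2612.46966.

\bibitem{HyNeVeWe16}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, Cham, 2016.

\bibitem{ItNi68}
K.~It\^o and M.~Nisio. On the convergence of sums of independent Banach space valued random variables. \emph{Osaka J. Math.}, 5:35--48, 1968.

\bibitem{Janson97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{LeTa91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, Berlin, 1991.

\bibitem{Neveu75}
J.~Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, Amsterdam, 1975.

\bibitem{OwSc15}
H.~Owhadi and C.~Scovel. Conditioning Gaussian measure on Hilbert space. arXiv:1506.04208.

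\bibitem{RaWi06}
C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{Steinwart24}
I.~Steinwart. Conditioning of Banach space valued Gaussian random variables: An approximation approach based on martingales. arXiv:2404.03453, 2024. Numbering as in the version of February 2025.

\bibitem{TaVa07}
V.~Tarieladze and N.~Vakhania. Disintegration of Gaussian measures and average-case optimal algorithms. \emph{J. Complexity}, 23:851--866, 2007.

\bibitem{TrGi24}
C.~Travelletti and D.~Ginsbourger. Disintegration of Gaussian measures for sequential assimilation of linear operator data. arXiv:2207.13581.

\bibitem{VaTaCh87}
N.~N. Vakhania, V.~I. Tarieladze, and S.~A. Chobanyan. \emph{Probability Distributions on Banach Spaces}. Reidel, Dordrecht, 1987.

\bibitem{Williams91}
D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

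\bibitem{WiBoTeMoDe21}
J.~T. Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky, and M.~P. Deisenroth. Pathwise conditioning of Gaussian processes. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2011.04026.

\bibitem{WiStHa25a}
D.~Winkle, I.~Steinwart, and B.~Haasdonk. Convergence analysis of a greedy algorithm for conditioning Gaussian random variables. arXiv:2502.10772.

\bibitem{WiStHa25b}
D.~Winkle, I.~Steinwart, and B.~Haasdonk. Convergence rates for realizations of Gaussian random variables. arXiv:2508.13940.

\end{thebibliography}

\end{document}
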